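# Approximating the Dominant of the Hop Constrained Chain Polytope within a Fixed Factor Takes Facets with $k^{\Theta(\log\log k)}$ Rows

Claude

*Autonomous unpublished manuscript*

## Hop constrained chains and potentials

Given

- a hop bound $k\ge4$,
- a digraph $D=(N,A)$ on $N=\{s,t\}\cup V$, $|V|=n\ge 1$, with arcs $(s,i)$, $(i,t)$ for $i\in V$ and $(i,j)$ for distinct $i,j\in V$.

An $(s,t)$-chain may repeat nodes and arcs. Let $\mathcal P:=\mathrm{dmt}(P^{\le k}_{s,t\text{-chain}})$ be the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs, plus $\mathbb R^A_+$. Thus $x\in\mathcal P$ if and only if the capacities $x$ admit a *$k$-hop flow* of value one, that is, a unit flow along paths with at most $k$ arcs.

A *potential* $\pi$ assigns to each $i\in V$ a nonincreasing *row* $\pi_i:\mathbb Z\to[0,1]$, with $\pi_i(\ell)=1$ for $\ell\le0$ and $\pi_i(\ell)=0$ for $\ell\ge k$. Let $\pi_s$ and $\pi_t$ be the indicator functions of $\ell<0$ and of $\ell<k+1$. Telescoping along a chain shows that
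$$\sum_{(i,j)\in A}\sigma^\pi_{ij}x_{ij}\ge1,\qquad \sigma^\pi_{ij}:=\max_{\ell\in\mathbb Z}\big(\pi_j(\ell+1)-\pi_i(\ell)\big)\ge 0, \tag{1}$$
is valid for $\mathcal P$. These are the inequalities of the faces $F(\pi,+)$ in Stephan (2010), scaled to right hand side one.

## Minimal representatives

Stephan classifies facets by their minimal representatives, in which repeated rows are deleted. Accordingly, we say that $\pi$ *has $p$ rows* if there are $p$ distinct functions among the $\pi_i$, $i\in V$. How large must the representatives be before their facets approximate $\mathcal P$?

**Definition 1.** Let $\mathcal Q_p$ be the set of all $x\ge0$ that satisfy every facet defining inequality (1) whose potential has at most $p$ rows. Its *gap* is
$$\gamma(k,p):=\sup_n\ \inf\{\alpha\ge1:\alpha\mathcal Q_p\subseteq\mathcal P\}.$$

This is the worst ratio, over all $n$ and all nonnegative lengths, between the hop constrained optimum and the bound given by $\mathcal Q_p$. Goemans (1995) compared classes of TSP inequalities in this way.

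## Some facts

- The 0/1-facets of $\mathcal P$ with positive right hand side are the cut inequalities, with at most two rows, and the 1-jump inequalities, with $k$ rows (Stephan (2010), Grötschel and Stephan (2014)).
- The $r$-jump inequalities define facets with $k+r-1$ rows (Dahl, Foldnes, and Gouveia (2004)). Stephan's shifting vectors generalize them.
- The worst ratio between length-bounded cuts and flows is linear in the length bound (Baier et al. (2010), see also Lee (2016)). This corresponds to $p=k$.
- Andoni, Gupta, and Krauthgamer (2014) build flow sparsifiers by merging nodes with equal rounded dual distances. Here, rounding rows to multiples of $1/(2k)$ gives gap $2$ with $2^{O(k)}$ rows.
- For contraction-based sparsifiers see also Chen and Tan (2023). There the parameter is the number of terminals, and there is no hop bound.

## Our contribution

We prove the following, always in the worst case over $n$.

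- For every fixed $\alpha>1$, the least $p$ with $\gamma(k,p)\le\alpha$ is $k^{\Theta(\log\log k)}$ as $k\to\infty$. The constants depend on $\alpha$.
- $\gamma(k,p)=\Theta(k^2/p)$ for $k\le p\le k^2/\ln k$.
- Cuts and all shifting vectors together leave a gap of $\Theta(k)$, as the 0/1-facets alone do.

The first result is also an approximate max-flow min-cut theorem. Without a hop bound, a partition of the nodes into two classes certifies the maximum flow value. To certify the maximum $k$-hop flow within a fixed factor by contracting node classes, $k^{\Theta(\log\log k)}$ classes are necessary and sufficient.

## Contraction

Given a partition of $V$, let $D'$ arise by contracting the classes, and let $\mathcal P'$ be its dominant. For $x\in\mathbb R^A$, let $x'$ be obtained by adding up parallel arcs and dropping loops.

**Lemma 2.**

(i) *Every facet of $\mathcal P$ is induced by a nonnegativity constraint or by an inequality (1).*

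(ii) *A vector $x\ge0$ lies in $\mathcal Q_p$ if and only if $x'\in\mathcal P'$ for every partition of $V$ into at most $p$ classes. In that case (1) holds for every potential with at most $p$ rows, facet defining or not.*

*Proof.* By blocking duality (Fulkerson (1971)), the facets other than nonnegativity constraints are the inequalities $\tau^Tx\ge1$ with $\tau$ a vertex of the blocker $\{\tau\ge0:\tau^Tx\ge1\text{ on }\mathcal P\}$.

(i) For $1\le\ell<k$, let $\pi_i(\ell)$ be the minimum of $1$ and the $\tau$-length of a shortest $(s,i)$-chain with at most $\ell$ arcs. Then $\sigma^\pi\le\tau$. Vertices of the blocker are minimal, so $\sigma^\pi=\tau$.

(ii) Let $\tau$ be a vertex of the blocker of $\mathcal P'$. Take its potential from (i) and copy the row of each class to all its members. The resulting $\sigma^\pi$ vanishes inside classes and agrees with $\tau$ elsewhere.

Suppose $\sigma^\pi$ is the midpoint of two vectors in the blocker of $\mathcal P$. Both vanish inside classes, and both restrict to $\tau$ on every system of class representatives. Hence they coincide, and $\sigma^\pi$ defines a facet. So $x\in\mathcal Q_p$ implies $\tau^Tx'\ge1$, and therefore $x'\in\mathcal P'$.

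Conversely, given a potential with at most $p$ rows, contract the nodes with equal rows. Then $x'\in\mathcal P'$ implies (1). ∎

## A smoothed comparison

The upper bound uses a smooth version of the indicator function of $a>u$. Fix $h>0$, and put
$$L:=h+2+2/h,\qquad Z:=2L+2,\qquad \rho(y):=e^{-\varphi(|y|-L)}/Z,$$
where $\varphi(y):=e^y-1-y$ for $y\ge0$ and $\varphi(y):=0$ otherwise. For $y\ge0$ we have $\int_y^\infty e^{-\varphi}=e^{1-e^y}$. So $\rho$ is an even, log-concave probability density, constant on $[-L,L]$. Let $\xi,\zeta$ be independent with density $\rho$. Since $Z>2e$,
$$\Pr(|\xi|>L+y)\le e^{-e^y}\qquad(y\ge0). \tag{2}$$

Let $T(u,a)$ be the probability that some $v\in h\mathbb Z$ satisfies $u+\xi<v\le a+\zeta$. It is nonincreasing in $u$ and nondecreasing in $a$. Put $m(y):=\int_y^{y+h}\rho$ and $G(y):=\int_y^\infty\rho$. Conditioning on the first lattice point above $u+\xi$, or on the last one not above $a+\zeta$, gives
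$$T(u,a)=\sum_{v\in h\mathbb Z}m(u-v)G(v-a)=\sum_{v\in h\mathbb Z}m(v-a)G(u-v). \tag{3}$$

**Lemma 3.** *$T(u+e^{4h}\delta,\,a+\delta)\le T(u,a)$ for all $u,a\in\mathbb R$ and $\delta\ge0$.*

*Proof.* By (3),
$$S_1:=\partial_aT=\sum_v m(u-v)\rho(v-a),\qquad S_2:=-\partial_uT=\sum_v m(v-a)\rho(u-v).$$
We must show $S_1\le e^{4h}S_2$. As $m(y)=m(-y-h)$, both sums are invariant under $(u,a)\mapsto(-u,h-a)$. So we may assume $u-a\ge-h/2$. Let $S_0$ be the part of $S_1$ with $v\in I:=[a-L,u+L]$.

*The terms outside $I$.* Both $\rho$ and $m$ are nonincreasing on $[-L,\infty)$. Hence:

- The terms with $v>u+L$ sum to at most $\rho(u+L-a)(h+1)/Z$. Those with $v\in[u,u+L]$ sum to at least $\rho(u+L-a)(L-h)/Z$.
- The terms with $v<a-L$ sum to at most $m(u+L-a)(1+1/h)/Z$. Those with $v\in[a-L,a]$ sum to at least $m(u+L-a)(L/h-1)/Z$.

Both comparison intervals lie in $I$, so $S_1\le\big(1+2\frac{h+1}{L-h}\big)S_0=(1+h)S_0$.

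*The ratio $\kappa:=m/\rho$.* For $y\ge-L$,
$$\kappa(y)=\int_0^he^{-E}\,d\tau,\qquad E:=\varphi(y-L+\tau)-\varphi(y-L).$$
Let $\tau'$ be the length of $[y-L,y-L+\tau]\cap[0,\infty)$. Then $\partial_yE=E+\tau'$ and $E\ge\tau'^2/2$, so $0\le\partial_yE\le2E+\frac12$. Convexity gives $E\le\tau\,\partial_\tau E$, and integration by parts then gives $\int_0^hEe^{-E}d\tau\le\kappa(y)$. Hence $|\kappa'|\le3\kappa$ on $[-L,\infty)$.

*The terms inside $I$.* With $\omega(v):=\rho(u-v)\rho(v-a)$,
$$S_0=\sum_{v\in I}\omega(v)\kappa(u-v),\qquad S_2\ge\sum_{v\in I}\omega(v)\kappa(v-a).$$
The superlevel sets of $\omega$ in $I$ are intervals centered at $\mu:=(u+a)/2$. The lattice points of such an interval are symmetric about some $\mu'$ with $|\mu'-\mu|\le h/2$. The reflection $v^*:=2\mu'-v$ permutes them, and $v^*-a$ differs from $u-v$ by at most $h$. Thus $\kappa(u-v)\le e^{3h}\kappa(v^*-a)$.

Summing over these points and integrating over the superlevel sets gives $S_0\le e^{3h}S_2$. So $S_1\le(1+h)e^{3h}S_2\le e^{4h}S_2$. ∎

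## The test digraphs

For the lower bounds, fix $M\ge1$ and take $V:=\{1,\dots,k\}^M$. Identify $s$ with $(0,\dots,0)$ and $t$ with $(k+1,\dots,k+1)$. Inequalities between nodes, and addition of scalars to nodes, are componentwise. Define arc lengths $d:=\sigma^{\pi^\circ}$ by
$$\pi^\circ_z(\ell):=|\{j:z_j>\ell\}|/M.$$
Then $d^Tx\ge1$ on $\mathcal P$. If $w\le z+1$, then $d_{zw}=0$. If $w$ arises from $z$ by replacing one entry and reordering, then $d_{zw}\le1/M$.

Call a potential $\pi$ *compatible* if $\sigma^\pi$ vanishes wherever $d$ does.

**Lemma 4.** *Let $\pi$ be compatible.*

(i) *If $z\ne t$, $w\ne s$, and $w\le z+\Delta$ for an integer $\Delta\ge1$, then $\pi_w(\ell+\Delta)\le\pi_z(\ell)$ for all $\ell$.*

(ii) *For $z\in V$, we have $\pi_z(\ell)=1$ if $\ell<\min z$, and $\pi_z(\ell)=0$ if $\ell\ge\max z$.*

*Proof.* Consider the sequence $z,\min\{z+1,k\},\dots,\min\{z+\Delta-1,k\},w$. Consecutive terms $z',z''$ are equal or joined by an arc of length zero. In both cases $\pi_{z''}(\ell+1)\le\pi_{z'}(\ell)$, which gives (i). For (ii), apply (i) to the pairs $(s,z)$ and $(z,t)$. ∎

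**Lemma 5.** *Let $a$ be a random arc with $d_a\le1/M$, and let $\beta>0$. If $\mathbb E\,\sigma^\pi_a\ge\beta$ for every compatible $\pi$ with at most $p$ rows, then $\gamma(k,p)\ge\beta M$.*

*Proof.* Let $x$ be $1/\beta$ times the distribution of $a$, plus a large constant on all arcs of length zero. There are finitely many facets, so $x\in\mathcal Q_p$ once the constant is large enough. But $d^Tx\le1/(\beta M)$. ∎

We count rows with the Poincaré–Miranda theorem (Miranda (1940)). It says that a continuous map $f$ from a box in $\mathbb R^m$ to $\mathbb R^m$ takes the value $c$ if, for each $j$, $f_j\le c_j$ on the lower and $f_j\ge c_j$ on the upper face in direction $j$.

**Lemma 6.** *Let $f$ map the integer points of an integral box in $\mathbb R^m$ to $\mathbb Z^m$, and let it be 1-Lipschitz in the maximum norm. If these face conditions hold for some $c\in\mathbb Z^m$, then $f(z)=c$ for an integer point $z$.*

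*Proof.* Extend $f$ multilinearly to the unit cells and apply the theorem. Then $c$ is a convex combination of the values at the corners of one cell. On these corners each $f_j$ takes at most two consecutive integer values. As $c_j$ is an integer, $f_j=c_j$ at every corner of positive weight. ∎

## The number of rows for a fixed factor

**Theorem 7.** *There is an absolute constant $C$ such that, for all $k\ge4$,*

(i) *$\gamma(k,p)\le1+\varepsilon$ if $0<\varepsilon\le1$ and $\log_kp\ge C(\varepsilon^{-2}\ln\ln k+\varepsilon^{-3})$,*

(ii) *$\gamma(k,p)\le\alpha$ if $\alpha\ge2$ and $\log_kp\ge C(1+\ln\ln k/\ln\alpha)$.*

**Theorem 8.** *Let $M:=\lfloor\frac1{13}\log_2\log_2\lfloor\sqrt k\rfloor\rfloor$. For all $p\ge2$,*
$$\gamma(k,p)\ge\frac{M}{4\log_kp}.$$

**Corollary 9.** *For every fixed $\alpha>1$, the least $p$ with $\gamma(k,p)\le\alpha$ is $k^{\Theta(\log\log k)}$ as $k\to\infty$.*

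The constants are not optimized, and Theorem 8 is of asymptotic interest only.

## Proof of the upper bound

Let $\alpha=e^{5h}>1$, and let $\pi$ be any potential. By Lemma 2(i), it suffices to show $(\sigma^\pi)^Tx\ge1/\alpha$ on $\mathcal Q_p$. Put
$$\eta:=k^{-3},\qquad\Lambda:=L+\ln\ln(1/\eta),\qquad X:=4\Lambda+h,\qquad Y:=X/h.$$
For $i\in N$, define
$$a_i(\ell):=(X+Y)\pi_i(\ell)-2\Lambda,\qquad H_i(u):=\sum_{\ell=0}^kT(u,a_i(\ell)).$$
One may read $H_i(u)$ as a smoothed count of the hops needed to reach $i$ with budget $u$.

**Ends and arcs.** By (2), $\Pr(|\xi|>\Lambda)\le\eta$. So $T(u,a)\le2\eta$ if $a\le u-2\Lambda$, and $T(u,a)\ge1-2\eta$ if $a\ge u+2\Lambda+h$. Hence
$$H_s(0)\le2\eta(k+1),\qquad H_t(u)\ge(1-2\eta)(k+1)\quad\text{for }u\le Y. \tag{4}$$
For an arc $(i,j)$, we have $a_j(\ell+1)\le a_i(\ell)+(X+Y)\sigma^\pi_{ij}$. Moreover $e^{4h}(X+Y)=e^{4h}(1+h)Y\le\alpha Y$. Bounding the term $\ell=0$ of $H_j$ by one and applying Lemma 3 to the others, we get
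$$H_j(u+\alpha Y\sigma^\pi_{ij})\le H_i(u)+1. \tag{5}$$

**The partition.** By (3),
$$H_i(u)=\sum_{v\in h\mathbb Z}m(u-v)f_i(v),\qquad f_i(v):=\sum_{\ell=0}^kG(v-a_i(\ell))\in[0,k+1].$$
The weights $m(u-v)$ sum to one. For $u\in[0,Y]$, those with $v$ outside $\Gamma:=h\mathbb Z\cap[-\Lambda,Y+\Lambda+h]$ sum to at most $\eta$.

Put $i,j\in V$ in the same class if $\lfloor f_i(v)/\eta\rfloor=\lfloor f_j(v)/\eta\rfloor$ for all $v\in\Gamma$. Within a class,
$$|H_i(u)-H_j(u)|\le(k+2)\eta\qquad\text{for }u\in[0,Y]. \tag{6}$$
There are at most $k^{5|\Gamma|}$ classes, and
$$|\Gamma|\le X/h^2+X/h+1=O\big(1+h^{-3}+(h^{-1}+h^{-2})\ln\ln k\big).$$
So there are at most $p$ classes under either hypothesis of Theorem 7.

**Chains of the contracted digraph.** Give each arc of $D'$ the least $\sigma^\pi$-length of the arcs it represents. Suppose that $D'$ has an $(s,t)$-chain with at most $k$ arcs and length at most $1/\alpha$. Follow it from $u=0$, using (5) on the representing arcs and (6) between them. The argument $u$ stays in $[0,Y]$, so (4) yields
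$$(1-2\eta)(k+1)\le2\eta(k+1)+k+(k-1)(k+2)\eta.$$
This says $k^3\le k^2+5k+2$, which is false for $k\ge4$. By Lemma 2(ii), $(\sigma^\pi)^Tx\ge1/\alpha$ on $\mathcal Q_p$. This proves Theorem 7. ∎

## Proof of the lower bound

Assume $M\ge1$ and take the test digraph for this $M$. We choose a random box of nodes. A compatible potential with a small coefficient on the diagonal of the box must vary in many independent directions, and so must have many rows.

**The random box.** Put $K:=\lfloor\sqrt k\rfloor$ and $B:=\lfloor\log_2K\rfloor\ge2^{13M}$. For $\tau\in\{0,\dots,B\}$, let $\lambda(\tau):=K\,2^{B-\tau}\in[K,k]$. Choose
$$\nu\in\{1,\dots,8M\},\qquad\theta\in\{0,\dots,8M2^{9M}-1\}$$
uniformly and independently. For $1\le j\le M+1$, put $\tau_j:=\theta+2^{\nu+j}$ and $y_j:=\lambda(\tau_j)$. This is well defined because $(8M+2)2^{9M}\le2^{13M}$.

The box consists of all nodes $z$ with $y_{j+1}\le z_j\le y_j$ for all $j$. Its extreme corners are
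$$z^-:=(y_2,\dots,y_{M+1}),\qquad z^+:=(y_1,\dots,y_M),$$
and the arc $a:=(z^-,z^+)$ has $d_a\le1/M$.

**Bounds on opposite faces.** Fix a compatible $\pi$ with at most $p$ rows. Let $b_j(\tau)$ be the node whose first $j$ entries are $\lambda(\tau)$ and whose other entries are $1$. For $\tau<\tau'$, put
$$g_j(\tau,\tau'):=\pi_{b_j(\tau)}(\lambda(\tau')).$$
Lemma 4(ii) gives $g_0=0$ and $g_M=1$. For $1\le j\le M$, define
$$\beta_j^+:=g_j(\tau_j,\ \tau_j+2^{\nu+j-1}),\qquad\beta_j^-:=g_{j-1}(\theta,\ \tau_{j+1}).$$
For $z$ in the box we claim
$$z_j=y_j\ \Rightarrow\ \pi_z(4y_{j+1}-1)\ge\beta_j^+,\qquad z_j=y_{j+1}\ \Rightarrow\ \pi_z(2y_{j+1})\le\beta_j^-. \tag{7}$$
In the first case, $b_j(\tau_j)\le z$ and $\lambda(\tau_j+2^{\nu+j-1})\ge4y_{j+1}$, and we apply Lemma 4(i) with $\Delta=1$. In the second case, $z\le b_{j-1}(\theta)+y_{j+1}$, and we apply it with $\Delta=y_{j+1}$.

In particular, for every $j$,
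$$\sigma_a^\pi\ge\pi_{z^+}(2y_{j+1}+1)-\pi_{z^-}(2y_{j+1})\ge\beta_j^+-\beta_j^-. \tag{8}$$

**Few differences are positive.** Let $J:=\{j:\beta_j^+>\beta_j^-\}$. For $j\in J$, put
$$q_j(z):=\min\{\ell:\pi_z(\ell)\le\beta_j^-\}.$$
By Lemma 4(i), $q_j$ is 1-Lipschitz. By (7), it is at most $2y_{j+1}$ on the lower and at least $4y_{j+1}$ on the upper face in direction $j$.

Fix the coordinates outside $J$. By Lemma 6, $(q_j)_{j\in J}$ takes every integer value in $\prod_{j\in J}[2y_{j+1},4y_{j+1}]$. This vector is determined by the row $\pi_z$, so $p\ge(2K+1)^{|J|}\ge k^{|J|/2}$. With (8),
$$\sum_{j=1}^M(\beta_j^+-\beta_j^-)\le|J|\,\sigma_a^\pi\le2(\log_kp)\,\sigma_a^\pi. \tag{9}$$

**The expected sum is large.** Since $\beta_M^+=1$ and $\beta_1^-=0$, the left side of (9) equals
$$1+\sum_{j=1}^{M-1}(\beta_j^+-\beta_{j+1}^-).$$
Both $\beta_j^+$ and $\beta_{j+1}^-$ are values of the same fixed function $g_j$, which has range in $[0,1]$. Describe an argument $(\tau,\tau')$ by the pair $(\tau,\log_2(\tau'-\tau))$. The two random arguments are then
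$$(\theta+2^{\nu+j},\ \nu+j-1)\qquad\text{and}\qquad(\theta,\ \nu+j+2).$$
The second coordinates are uniform on two ranges of $8M$ integers, offset by $3$. Given the second coordinate, the first coordinates are uniform on ranges of $8M2^{9M}$ integers, offset by at most $2^{9M}$. So the total variation distance is at most $\frac3{8M}+\frac1{8M}=\frac1{2M}$.

Hence the left side of (9) has expectation at least $1/2$, and $\mathbb E\,\sigma_a^\pi\ge1/(4\log_kp)$. Lemma 5 now gives Theorem 8. ∎

## Representatives with few rows

**Theorem 10.** *If $p<k$, then $\gamma(k,p)=\infty$. If $p\ge k$, then*
$$\frac14\Big\lfloor\frac{k^2}{1025p}\Big\rfloor\le\gamma(k,p)\le36\max\Big\{\ln k,\ \frac{2k^2}p\Big\}.$$
*Since $\gamma\ge 1$, it follows that $\gamma(k,p)=\Theta(k^2/p)$ for $k\le p\le k^2/\ln k$.*

*Proof.* By Lemma 4(ii), a compatible potential has $k$ distinct rows at the nodes $(y,\dots,y)$. So for $p<k$, Lemma 5 applies with every $\beta$. Now let $p\ge k$.

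**Lower bound.** Assume $M:=\lfloor k^2/(1025p)\rfloor\ge1$, and put $W:=\lfloor k/(3M)\rfloor$. Then $W\ge16$ and $MW\ge k/4$. For a compatible $\pi$ with at most $p$ rows, define
$$l(z):=\min\{\ell:\pi_z(\ell)<1\},\qquad r(z):=\min\{\ell:\pi_z(\ell)=0\}.$$
By Lemma 4, $\min z\le l(z)\le r(z)\le\max z$. If $w\le z+\Delta$ with $\Delta\ge1$, then $l(w)\le l(z)+\Delta$ and $r(w)\le r(z)+\Delta$.

We first show that every integer pair $(b,c)$ with $l(z)<b\le c<r(z)$ equals $(l(w),r(w))$ for some node $w$. For $(b',c')\in[1,b]\times[c,k]$, let $w$ be $z$ with its entries clipped to $[b',c']$.

- If $b'=1$, then $w\le z$, so $l(w)\le l(z)+1\le b$. If $b'=b$, then $l(w)\ge b$.
- If $c'=c$, then $r(w)\le c$. If $c'=k$, then $z\le w$, so $r(w)\ge r(z)-1\ge c$.

Lemma 6 gives the required $w$.

Now put $z^i:=((i+1)W,\dots,(i+M)W)$ for $0\le i\le2M$. The $2M$ arcs $(z^{i-1},z^i)$ have length at most $1/M$. Assign each integer $y\in(MW,2MW]$ to the first $i$ with $r(z^i)>y$. This $i$ exists and is positive. The integers assigned to $i$ form an interval inside $[r(z^{i-1}),r(z^i))$, so there are at most $W$ of them.

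If the $i$-th arc has $\sigma^\pi$-coefficient below one, then $l(z^i)\le r(z^{i-1})+1$. In that case all but at most two of its integers lie strictly between $l(z^i)$ and $r(z^i)$.

Suppose that fewer than $M/2$ of the arcs have coefficient one. Then at least $MW/2-4M\ge k/16$ integers are interior in this sense, and they form at most $2M$ disjoint intervals. Each pair $b\le c$ from one of these intervals yields a different row. This gives at least $(k/16)^2/(4M)>p$ rows, a contradiction. So Lemma 5 applies to a uniformly chosen arc $(z^{i-1},z^i)$ with $\beta=1/4$.

**Upper bound.** Put $w:=\lfloor p/k\rfloor$. Define $g:[0,1]\to[0,1]$ by $g(0)=0$ and $g'=6\min\{1,(g+1/k)\ln k\}$ until $g$ reaches one, after which it is constant. It reaches one no later than $\frac16\big(1+\frac{\ln(k+1)}{\ln k}\big)\le\frac12$. For $a\in[0,1]^{\{0,\dots,k\}}$, put
$$F_+:=\sum_\ell g(a_\ell),\qquad F_0:=\sum_\ell\big(1-g(1-a_\ell)\big),\qquad F_-:=\max\{F_0,\ F_+-w+1\}.$$
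All three are nondecreasing in $a$, and $F_+-F_0=\sum_\ell g(\min\{a_\ell,1-a_\ell\})\ge0$.

Choose $\theta\in[0,1)$ uniformly, and let $I(a)$ be the set of integers from $\lfloor F_-+\theta\rfloor$ to $\lfloor F_++\theta\rfloor$. Given a potential $\pi$, let $\pi'_i(\ell)$ be the fraction of the elements of $I(\pi_i(0),\dots,\pi_i(k))$ that exceed $\ell$. Then $\pi'$ is a potential with at most $kw\le p$ rows.

Fix an arc $(i,j)$. Move along $a_\ell(\tau):=\min\{1,\pi_i(\ell-1)+\tau\}$ for $0\le\tau\le\sigma^\pi_{ij}$. At the start, $I(a)$ is the interval of $i$ shifted by one. At the end, its endpoints are at least those of the interval of $j$. By the choice of $g$, almost everywhere
$$\frac{d}{d\tau}(F_++F_-)\le2\,\frac d{d\tau}(F_++F_0)\le12\min\{k+1,\ (F_+-F_0+2)\ln k\}.$$
When an endpoint of $I(a)$ advances, the associated row changes by at most
$$\frac1{\max\{1,F_+-F_-\}}\le\frac3{F_+-F_-+2}=\frac3{\min\{w+1,\ F_+-F_0+2\}}.$$
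Averaged over $\theta$, endpoints advance at rate $\frac d{d\tau}(F_++F_-)$. Therefore
$$\mathbb E\,\sigma^{\pi'}_{ij}\le36\max\Big\{\ln k,\frac{k+1}{w+1}\Big\}\,\sigma^\pi_{ij}.$$
By Lemma 2(ii), inequality (1) holds on $\mathcal Q_p$ for every outcome $\pi'$. Take expectations, and use Lemma 2(i) and $(k+1)/(w+1)\le2k^2/p$. ∎

## Shifting vectors

The rows of a shifting vector are reversed windows of a single nondecreasing sequence, and their number is not bounded in terms of $k$. Nevertheless they do not improve the order of the gap.

**Corollary 11.** *The relaxation of $\mathcal P$ by the nonnegativity constraints, the cut inequalities, and all facets induced by shifting vectors, including all $r$-jump inequalities, has gap $\Theta(k)$ in the worst case over $n$.*

*Proof.* By Lemma 4(ii), a compatible potential contains the row with $\pi_i(1)=1$ and $\pi_i(2)=0$. If it is a scaled shifting vector, its sequence therefore passes from $0$ to $1$ in one step, so it has at most $k$ rows. The proof of Lemma 5 thus applies to this relaxation with the random arc of Theorem 10 for $p=k$. This gives gap $\Omega(k)$.

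Conversely, the rounding in Theorem 10 with $w=1$ produces 0/1-potentials. Such a potential gives a 1-jump inequality if all $k$ possible rows occur. Otherwise its inequality is implied by the cut at a missing row. So the gap is $O(k)$. ∎

## Open questions

- The dependence of the exponent in Corollary 9 on $\alpha$. For fixed large $c$ and $k\to\infty$, Theorems 7 and 8 only place $\gamma(k,k^c)$ between $\Omega(\log\log k/c)$ and $(\log k)^{O(1/c)}$.
- The gap when $n$ is polynomial in $k$. The test digraph of Theorem 8 has $k^{\Theta(\log\log k)}$ nodes.
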